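# Embedding Learning Rates by Monotone Chaining

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The main theorem of Dai, Shen, and Wang (2022) bounds the regret of an embedding learner in terms of bracketing entropy. Bounds of this kind are customarily deduced from an empirical process inequality whose proof requires chaining with adaptive truncation. This article gives a short proof from first principles. We approximate each loss function from below by an increasing sequence of lower brackets. The increments are nonnegative, so their lower tails are sub-Gaussian and adaptive truncation is unnecessary. The proof needs neither a concentration inequality for suprema nor a partition by the size of the regret. Its only probability inequalities are Markov's inequality and the union bound. We also make explicit the conventions on tails and constants under which the theorem holds, and show by examples that they cannot be dropped.

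**KEYWORDS:** Bracketing entropy; Chaining; Empirical risk minimization; Learning regret; Regularization

## 1. Introduction

Words, documents, and the nodes of a network usually enter a statistical model through an embedding, which assigns a numerical vector to each of them. Dai, Shen, and Wang (2022) proposed to estimate the embedding jointly with the prediction rule, under a constraint built from unannotated data. Their Theorem 1 is an exponential bound on the regret of this estimator, and it underlies their rates for linear and neural network classifiers.

That theorem belongs to a line of work that includes Shen and Wong (1994), Shen et al. (2003), and, most closely, Theorem 1 of Shen and Wang (2007). The established proof of such results partitions the parameter space by both regret and penalty, and applies Theorem 3 of Shen and Wong (1994) to every cell. Another route combines a maximal inequality with Talagrand's concentration inequality (Koltchinskii 2006; Massart and Nédélec 2006).

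On either route, much of the work lies inside the quoted inequality. An $L_2$-bracket gives no useful bound on the supremum norm of a chaining increment, whereas Bernstein's inequality asks for one. The standard remedy is the adaptive truncation of Bass (1985) and Ossiander (1987); see Pollard (2002). It is delicate enough that the recent exposition of Sen (2026) states the bracketing inequalities without proof.

Our contribution is to remove this step. A minimizer of the empirical risk can be misled only by an empirical excess loss that is too *small*. An average of nonnegative variables has a sub-Gaussian *lower* tail, governed by the second moment alone. If we chain along the running maximum of the lower brackets, all increments are nonnegative, and an ordinary union bound suffices. This gives the required inequality in a few lines. The inequality also retains the norm of each individual function, which makes a partition by regret unnecessary.

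The printed theorem needs some interpretation. It permits a zero constant in the exponent, so we read it as asserting positive constants that do not depend on $n$. Under this reading it is false without a tail condition, and false for arbitrary constants in the entropy condition. We use a weaker form of the boundedness condition in Shen and Wang (2007) and give an explicit range of constants. We also cover least squares with sub-Gaussian errors. When the regret is unbounded, the rate must be below a fixed constant, as it eventually is whenever it tends to zero.

Section 2 sets up the estimator, Section 3 states the theorem, and Section 4 presents the chaining argument. Section 5 examines the conventions just described, Section 6 compares the argument with earlier ones, and Section 7 concludes. The Appendix contains all proofs.

## 2. Embedding Learning

Let $(S,Y)$ have distribution $P$, where $S$ takes values in a finite set $\mathcal S$. Let $P_n$ be the empirical distribution of $n$ independent copies, and write
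$$
\nu h=Ph-P_nh,\qquad \|h\|=(Ph^2)^{1/2}.
$$

A parameter $\theta=(f,\mathcal X)$ consists of a learning function $f\in\mathcal F$ and an embedding $\mathcal X:\mathcal S\to\mathbb R^p$. For a surrogate loss $V$, put $V_\theta(s,y)=V(f(\mathcal X(s)),y)$, and define $L_\theta$ likewise from the learning loss $L$. Given an embedding loss $U$, a penalty $J:\mathcal F\to[0,\infty)$, and $\lambda>0$, the embedding learner $\widehat\theta=(\widehat f,\widehat{\mathcal X})$ is a global solution of
$$
\min_{f\in\mathcal F,\,\mathcal X}\ P_nV_\theta+\lambda J(f)\quad\text{subject to}\quad U(\mathcal X)\le C. \tag{1}
$$
As in Dai, Shen, and Wang (2022), $\widehat\theta$ is taken to lie in $\Theta=\mathcal F\times\mathcal D_C$, where $\mathcal D_C=\{\mathcal X:U(\mathcal X)\le C,\ \sup_s\|\mathcal X(s)\|_\infty\le B\}$.

Let $\theta^*=(f^*,\mathcal X^*)$ be the optimal pair. The two regrets, assumed finite, are
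$$
e(\theta)=P(L_\theta-L_{\theta^*}),\qquad e_V(\theta)=P(V_\theta-V_{\theta^*}).
$$
Fix $\bar\theta=(\bar f,\bar{\mathcal X})\in\Theta$ with approximation error $\upsilon_n^2=e_V(\bar\theta)\ge0$, and set
$$
\bar J=\max(J(\bar f),1),\qquad g_\theta=V_\theta-V_{\bar\theta},\qquad 
\mathcal V(r)=\{g_\theta:\theta\in\Theta,\ J(f)\le\bar Jr\}.
$$

A $u$-bracket is the set of functions lying pointwise between measurable functions $l\le l'$ with $\|l'-l\|\le u$. The entropy $H(u,\mathcal G)$ is the logarithm of the least number of $u$-brackets that cover $\mathcal G$. It is at most the $L_\infty$-bracketing entropy, so our results cover both entropies allowed in the original theorem.

## 3. Theory

The constants in the following assumptions do not depend on $n$. Everything else, including $\mathcal S$ and $\mathcal F$, may do so.

**Assumption A0 (Lower bound).** There is $T\ge0$ such that $g_\theta\ge-T$ for every $\theta\in\Theta$.

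**Assumption A1 (Conversion).** There are $\mu,c_1,\bar\epsilon>0$ such that, for $\theta\in\Theta$ and $0<\epsilon\le\bar\epsilon$, the inequality $e_V(\theta)\le\epsilon$ implies $e(\theta)\le c_1\epsilon^\mu$.

**Assumption A2 (Variance).** There are $\kappa\in[0,1]$ and $c_2>0$ such that, for $\theta\in\Theta$ and $\epsilon>0$, the inequality $e_V(\theta)\le\epsilon$ implies $\operatorname{var}(V_\theta-V_{\theta^*})\le c_2\epsilon^\kappa$.

**Assumption A3 (Complexity).** For constants $c_3,c_4,c_5>0$, the number $\epsilon_n>0$ satisfies, for all $r\ge2$,
$$
\int_{c_5\zeta}^{c_4^{1/2}\zeta^{\kappa/2}}H^{1/2}(u,\mathcal V(r))\,du\le c_3n^{1/2}\zeta,
\qquad \zeta=\zeta(r)=\min\{\epsilon_n^2+\lambda\bar J(r/2-1),1\}. \tag{2}
$$
An integral over an empty range is zero.

Assumptions A1–A3 are those of Dai, Shen, and Wang (2022). Assumption A0 holds when $V\ge0$ and the single function $V_{\bar\theta}$ is bounded by $T$, as in Assumption A of Shen and Wang (2007). One may take $T=1$ for the $\psi$-loss, and any $T\ge1+\max_s|\bar f(\bar{\mathcal X}(s))|$ for the hinge and logistic losses. The losses of the other candidates may be unbounded.

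The original statement leaves $c_3,c_4,c_5$ unspecified. We allow all values with
$$
c_5<\min(2,c_4^{1/2}),\qquad c_3\le c_3^*, \tag{3}
$$
where $c_3^*=c_3^*(T,c_2,c_4,c_5)>0$ is defined in Section A.3. For instance, (3) holds if $c_3\le1/200$, $c_4\ge\max(1,c_2,T)$, and $c_5\le1/2$.

**Theorem 1.** *Suppose that Assumptions A0–A3 and (3) hold, that $C\ge U(\mathcal X^*)$, and that $\lambda^{-1}\ge2\delta_n^{-2}\bar J$, where $\delta_n^2=\min(\epsilon_n^2+\upsilon_n^2,1)$. Let $t_0=\infty$ if $e$ is bounded by a constant, as in classification, and $t_0=\min(1,\bar\epsilon/13)$ otherwise. Then, with $c_8=c_3^2/c_4$ and a constant $c_6>0$,*
$$
\mathbb P\big(e(\widehat\theta)\ge c_6t^\mu\big)\le3\exp(-c_8nt^{2-\kappa}),\qquad \delta_n^2\le t<t_0. \tag{4}
$$
*In particular, whenever $\delta_n^2<t_0$,*
$$
\mathbb P\big(e(\widehat\theta)\ge c_6\delta_n^{2\mu}\big)\le3\exp\big(-c_8n(\lambda\bar J)^{2-\kappa}\big). \tag{5}
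$$
*If $n(\lambda\bar J)^{2-\kappa}$ is bounded away from zero, and either $\delta_n\to0$ or $e$ is bounded, then $e(\widehat\theta)=O_P(\delta_n^{2\mu})$.*

Inequality (5) is inequality (9) of Dai, Shen, and Wang (2022), with $c_7=3$. Inequality (4) is stronger, since it covers a range of thresholds and its exponent does not involve $\lambda$. If $\widehat\theta$ is not measurable, the bounds hold in outer probability.

## 4. Monotone Chaining

Two lemmas supply the probabilistic content of Theorem 1. The first is a standard one-sided Bernstein bound; see Maurer (2003) for the nonnegative case.

**Lemma 1.** *Let $h\in L_2(P)$ satisfy $h\ge-T$, where $T\ge0$. For every $w>0$,*
$$
\mathbb P\big(\nu h>2w\|h\|+Tw^2\big)\le\exp(-nw^2).
$$

For nonnegative $h$ the term $Tw^2$ is absent, however large $h$ may be. The second lemma exploits this at every level of a chain.

**Lemma 2.** *Let $\mathcal G\subset L_2(P)$ consist of functions $g\ge-T$, where $T\ge0$. Fix $x>0$, $u_0>0$, and an integer $K\ge0$. Put*
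$$
u_k=2^{-k}u_0,\qquad w_k=\Big(\frac{H(u_k,\mathcal G)+x}{n}\Big)^{1/2},\qquad k=0,\dots,K,
$$
*and suppose that $w_K<\infty$. On an event of probability at least $1-2e^{-x}$,*
$$
\nu g\le2w_0\|g\|+Tw_0^2+8\sum_{k=0}^Ku_kw_k+u_K\qquad\text{for all }g\in\mathcal G. \tag{6}
$$

The proof builds an increasing chain $-T\le h_0\le h_1\le\dots\le h_K\le g$. The constant $T$ is needed only for $h_0$. The increments fall under Lemma 1 with $T=0$. The remainder $g-h_K$ needs no probability bound, because its empirical mean is nonnegative.

## 5. Scope of the Assumptions

This section is not needed for the proof of Theorem 1. It shows why conventions beyond A1–A3 are required, and then treats unbounded responses.

### 5.1. Tails and Constants

**Proposition 1.** *In each of the following cases, there is a sequence of problems satisfying A1–A3 and the conditions on $C$ and $\lambda$ for which (5) fails, whatever positive constants replace $c_6$, $3$, and $c_8$.*

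*(a) Assumption A0 is omitted, while (3) holds and $\delta_n\to0$.*

*(b) Either $c_3$ or $c_5$ is allowed to be a large constant, while A0 holds and $\delta_n\to0$.*

*(c) The regret is unbounded and $\delta_n=1$, while A0 and (3) hold.*

Thus none of the three conventions can simply be deleted. We do not claim that the numerical range in (3) is optimal.

### 5.2. Regression With Unbounded Responses

For the squared loss, A0 can be replaced by a sub-Gaussian condition.

**Proposition 2.** *Let $V(\hat y,y)=(y-\hat y)^2$ and $\xi=Y-\bar f(\bar{\mathcal X}(S))$. Suppose that, for constants $T,c_0>0$,*
$$
\mathbb E\big(\xi^2e^{\xi^2/T}\mid S\big)\le c_0\operatorname{var}(Y\mid S)<\infty\quad\text{almost surely}.
$$
*Then Theorem 1 holds without A0, with $c_3^*$ depending also on $c_0$.*

This includes Gaussian errors whose variances are bounded away from zero and infinity, provided that $\bar f\circ\bar{\mathcal X}$ stays within a constant of the regression function.

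## 6. Connections With Other Proofs

### 6.1. Adaptive Truncation

The usual proofs of $L_2$-bracketing inequalities choose a truncation threshold for each level. At each sample point, they stop the chain when the bracket width first exceeds its threshold. They then bound the stopped increments and the remainders created at every level; see van der Vaart (1998, Lemma 19.34) and Pollard (2002). Lemma 2 has no such thresholds or stopping rule, and its single remainder is bounded deterministically.

Several ingredients come from this literature. Intersecting successive brackets and counting the intersections by a product is standard. One-sided inequalities with an entropy integral stopped above zero appear in Shen and Wong (1994). The step that we have not seen elsewhere is the use of nonnegative increments in place of adaptive truncation.

### 6.2. Localization

The term $2w_0\|g\|$ in (6) can be absorbed into the regret by A2. Related devices, which confine localization to the first link of a chain, appear in Liang, Rakhlin, and Sridharan (2015) and Balázs, György, and Szepesvári (2016). One union bound over the size of the penalty remains, because A3 prescribes a different class at each size.

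The proof by Dai, Shen, and Wang (2022) is in a supplement that we have not consulted. Our comparison is with the published methods described above.

## 7. Conclusion and Summary

The regret bound for embedding learning follows from a Chernoff bound for one function, a union bound along increasing lower brackets, and the inequality that defines a minimizer. The embedding constraint enters only through the entropy of $\mathcal V(r)$, so the argument applies equally to other penalized risk minimizers satisfying the same assumptions.

## Appendix: Technical Proofs

We twice use the following fact. If $q\le1$ and $x>0$, then
$$
q\le m\sum_{k\ge1}e^{-kx}\quad\text{implies}\quad q\le(m+1)e^{-x}, \tag{A.1}
$$
because the hypothesis says that $qe^x\le m+q$.

### A.1. Proof of Lemma 1

We may assume that $\|h\|>0$. Put $\eta=w/(\|h\|+Tw)$, so that $-\eta h\le1$ and $\eta\|h\|\le w$. Since $e^z\le1+z+z^2$ for $z\le1$,
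$$
Pe^{-\eta h}\le\exp(-\eta Ph+\eta^2\|h\|^2).
$$
By independence and Markov's inequality, the probability in question is at most
$$
\exp\{-n\eta(2w\|h\|+Tw^2-\eta\|h\|^2)\}\le\exp\{-n\eta w(\|h\|+Tw)\}=\exp(-nw^2).\qquad\square
$$

### A.2. Proof of Lemma 2

For each $k$, fix a smallest cover of $\mathcal G$ by $u_k$-brackets. Given $g\in\mathcal G$, choose a bracket containing $g$ from each cover, and let $l_k$ be its lower end. Define
$$
h_k=\max(-T,l_0,\dots,l_k). \tag{A.2}
$$
Then $-T\le h_0\le\dots\le h_K\le g$ and $\|g-h_k\|\le u_k$. Consequently,
$$
\|h_0\|\le\|g\|+u_0,\qquad \|h_k-h_{k-1}\|\le u_{k-1}=2u_k,\qquad \nu(g-h_K)\le P(g-h_K)\le u_K.
$$

As $g$ varies, $(h_0,\dots,h_k)$ takes at most $N_k=\exp\{\sum_{j\le k}H(u_j,\mathcal G)\}$ values. Put $W_k=w_0+\dots+w_k$. Since $W_k^2\ge\sum_{j\le k}w_j^2$, we have $N_k\exp(-nW_k^2)\le e^{-(k+1)x}$.

Apply Lemma 1 with $w=W_0$ to every possible $h_0$. For $k\ge1$, apply it with $w=W_k$ and $T=0$ to every possible $h_k-h_{k-1}$. By the union bound and (A.1), all the resulting inequalities hold with probability at least $1-2e^{-x}$. On that event, every $g\in\mathcal G$ satisfies
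$$
\begin{aligned}
\nu g&=\nu h_0+\sum_{k=1}^K\nu(h_k-h_{k-1})+\nu(g-h_K)\\
&\le2w_0\|g\|+Tw_0^2+4\sum_{k=0}^Ku_kW_k+u_K.
\end{aligned}
$$
Finally, $\sum_ku_kW_k=\sum_jw_j\sum_{k\ge j}u_k\le2\sum_ju_jw_j$. $\square$

### A.3. Proof of Theorem 1

We first fix the constants. Let $a=\min(2c_5,\,1+c_5/2,\,c_4^{1/2})$ and $\rho=c_5/a$. The first condition in (3) gives $a<2$ and $1/2\le\rho<1$. Put
$$
D=2+\frac1{1-\rho},\qquad \gamma=\frac{2Dc_3}{c_4^{1/2}},\qquad 
\omega=2\gamma(1+2c_2^{1/2})+T\gamma^2+8Dc_3.
$$
As a function of $c_3$, the number $\omega$ increases continuously from zero. Define $c_3^*$ as the largest $c_3$ for which $\omega\le\min(1/2,\,2-a)$. For the numerical values following (3), we have $a\le1$, $D=4$, and $\omega\le80c_3+64c_3^2<1/2$, as claimed there.

Fix $t$ with $\epsilon_n^2+\upsilon_n^2\le t\le1$. Steps 1 and 2 show that
$$
\mathbb P\big(e_V(\widehat\theta)>13t\big)\le3\exp(-c_8nt^{2-\kappa}). \tag{A.3}
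$$

**Step 1 (One penalty level).** Fix $\zeta\in[\epsilon_n^2,1]$ and put $x=c_8n\zeta^{2-\kappa}$. We claim that, with probability at least $1-2e^{-x}$,
$$
\nu g_\theta\le2\zeta+\tfrac12e_V(\theta) \tag{A.4}
$$
for all $\theta\in\Theta$ such that $e_V(\theta)\ge t$ and $\min\{\epsilon_n^2+\lambda J(f)/2,\,1\}\le\zeta$.

Choose $r\ge2$ with $\zeta(r)=\zeta$, and put $b=c_4^{1/2}\zeta^{\kappa/2}\ge a\zeta$. By A2, $\mathcal V(r)\subset L_2(P)$. We apply Lemma 2 to this class, choosing $u_0\in(b/2,b]$ and $K$ so that $u_K=a\zeta$.

The intervals $(\rho u_k,u_k]$ are disjoint and lie in $[c_5\zeta,b]$. The entropy is nonincreasing in $u$, and $(x/n)^{1/2}=c_3\zeta/b$. Hence (2) gives
$$
\sum_{k=0}^Ku_kw_k\le\frac{c_3\zeta}{1-\rho}+2b\Big(\frac xn\Big)^{1/2}=Dc_3\zeta .
$$
In particular, every $w_k$ is finite, and the term $k=0$ gives $w_0\le\gamma\zeta^{1-\kappa/2}$.

Let $E=e_V(\theta)\ge t$. Since $E\ge\upsilon_n^2$, we have $0\le Pg_\theta\le E$, and A2 applies with $\epsilon=E$ to both $\theta$ and $\bar\theta$. Thus $\|g_\theta\|\le E+2c_2^{1/2}E^{\kappa/2}$. Using $\zeta\le1$ and $\zeta^{1-\kappa/2}E^{\kappa/2}\le\zeta+E$, we obtain
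$$
w_0\|g_\theta\|\le\gamma(1+2c_2^{1/2})(\zeta+E),\qquad w_0^2\le\gamma^2\zeta .
$$
On the event $\Omega_r$ supplied by Lemma 2, every such $\theta$ with $J(f)\le\bar Jr$ therefore satisfies
$$
\nu g_\theta\le a\zeta+\omega(\zeta+E)\le2\zeta+E/2 .
$$

If $\zeta<1$, then $\epsilon_n^2+\lambda J(f)/2\le\zeta(r)$ implies $J(f)\le\bar Jr$, and the claim follows. If $\zeta=1$, every large integer $r$ is available. The event that infinitely many of these $\Omega_r$ occur has probability at least $1-2e^{-x}$, and on it (A.4) holds whatever the value of $J(f)$.

**Step 2 (The minimizer).** Let $M=\lfloor1/t\rfloor$, so that $t\le1/M\le2t$. Apply Step 1 at the points $\zeta=m/M$, $m=1,\dots,M$. Since $(m/M)^{2-\kappa}\ge mt^{2-\kappa}$, the union bound and (A.1) show that all $M$ claims hold with probability at least $1-3\exp(-c_8nt^{2-\kappa})$.

On this event, suppose that $E=e_V(\widehat\theta)\ge t$. Let $\zeta$ be the smallest grid point that is at least $\min\{\epsilon_n^2+\lambda J(\widehat f)/2,\,1\}$. Then
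$$
2\zeta\le2\epsilon_n^2+\lambda J(\widehat f)+4t.
$$
Comparing $\widehat\theta$ with $\bar\theta$ in (1) gives $P_ng_{\widehat\theta}+\lambda J(\widehat f)\le\lambda\bar J\le t/2$. Since $Pg_{\widehat\theta}=E-\upsilon_n^2$, inequality (A.4) yields
$$
E+\lambda J(\widehat f)\le\upsilon_n^2+\frac t2+\nu g_{\widehat\theta}
\le\upsilon_n^2+2\epsilon_n^2+\frac{9t}2+\lambda J(\widehat f)+\frac E2 .
$$
The penalty cancels, and $\upsilon_n^2+2\epsilon_n^2\le2t$. Hence $E\le13t$, which proves (A.3).

**Step 3 (Conversion).** Put $t_1=\min(1,\bar\epsilon/13)$. If $\delta_n^2\le t<t_1$, then $\delta_n^2=\epsilon_n^2+\upsilon_n^2$, so (A.3) and A1 give (4) for any $c_6>13^\mu c_1$. If $e$ is bounded, enlarge $c_6$ until $c_6t_1^\mu$ exceeds its bound. The event in (4) is then empty for $t\ge t_1$.

Taking $t=\delta_n^2\ge\lambda\bar J$ gives (5). Finally, for fixed $R\ge1$, taking $t=R\delta_n^2$ gives
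$$
\mathbb P\big(e(\widehat\theta)\ge c_6R^\mu\delta_n^{2\mu}\big)\le3\exp\big(-c_8Rn(\lambda\bar J)^{2-\kappa}\big)
$$
as soon as $R\delta_n^2<t_0$. Letting first $n$ and then $R$ tend to infinity proves the $O_P$ statement. $\square$

### A.4. Proof of Proposition 1

In all three examples, take $C=0$ and $U(\mathcal X)=\sum_s\|\mathcal X(s)-\mathcal X_0(s)\|_2^2$, where $\mathcal X_0$ is injective and bounded by $B$. The only feasible embedding is then $\mathcal X^*=\mathcal X_0$. We take $L=V$ and $\mu=\kappa=1$, so A1 holds. In (a) and (b), let $\bar\theta=\theta^*$ and $\epsilon_n^2=2\lambda=n^{-1/2}$.

(a) Let $\mathcal S$ be a single point, let $Y$ have Student's $t_3$ distribution, and use the squared loss with $\mathcal F=\{0,1\}$ and $J=0$. Assumption A2 holds with $c_2=12$. Since $H\le\log2$, Assumption A3 holds for any fixed $c_3,c_4,c_5$ once $n$ is large.

A bound of the form (5) would make $\mathbb P(\widehat f=1)$ exponentially small in $n^{1/2}$. However, $\widehat f=1$ whenever the sample mean exceeds $1/2$. By symmetry of the last $n-1$ responses, this has probability at least $\mathbb P(Y>n/2)/2$, which is of order $n^{-3}$.

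(b) Let $S$ be uniform on $n$ points, and let $Y\in\{-1,1\}$ be independent of $S$ with $\mathbb P(Y=1)=3/4$. Use the zero-one loss, let $\mathcal F$ consist of all $2^n$ sign rules, and put $J(f)=I(f\not\equiv1)/(20\lambda)$. Then $f^*\equiv1$, and a rule equal to $-1$ on a fraction $q$ of the points has regret $q/2$. Assumptions A0 and A2 hold with $T=1$ and $c_2=2$.

We have $\mathcal V(r)=\{0\}$ unless $\lambda r\ge1/20$, in which case $\zeta(r)\ge1/40$ and $H\le n$. Hence A3 holds if $c_3\ge(40c_4)^{1/2}$. It also holds if $c_5\ge(40c_4)^{1/2}$, because the range of integration is then empty for $\zeta\ge1/40$.

Let $N$ count the points that are sampled exactly once and receive the label $-1$. Then $\mathbb EN/n\to\exp(-1)/4>1/20$. Changing one observation changes $N$ by at most two, so $\operatorname{var}(N)=O(n)$ by the Efron–Stein inequality. Thus $N>n/20$ with probability tending to one.

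On that event, the rule equal to $-1$ at exactly these points has a smaller penalized risk than $f^*$. All rules other than $f^*$ carry the same penalty, so $\widehat f$ must equal $-1$ at these points too. Hence $e(\widehat\theta)>1/40$ with probability tending to one, although $\delta_n\to0$ and $n\lambda\bar J\to\infty$.

(c) Let $\mathcal S$ be a single point and $Y$ a symmetric sign. Use the squared loss with $\mathcal F=\{n\}$, $J=0$, $\epsilon_n=1$, and $\lambda=1/2$. Then $g_\theta=0$, so A0 and A3 hold, and A2 holds with $c_2=4$. Here $\delta_n=1$, whereas $e(\widehat\theta)=n^2$. $\square$

### A.5. Proof of Proposition 2

Assumption A0 was used only to bound $\nu h_0$ in Lemma 2. Fix a bracket $[l_0,l_0']$ of the coarsest cover and let $F=\max(|l_0|,|l_0'|)$. Every $g$ in this bracket satisfies $|g|\le F$ and $\|F\|\le\|g\|+u_0$.

Write $g_\theta=\Delta_\theta^2-2\Delta_\theta\xi$, where $\Delta_\theta=f\circ\mathcal X-\bar f\circ\bar{\mathcal X}$. Let $d(s)$ be the supremum of $|\Delta_\theta(s)|$ over those $\theta$ for which $g_\theta$ lies in the bracket. Since $\operatorname{var}(g_\theta\mid S)=4\Delta_\theta^2\operatorname{var}(Y\mid S)$, we have
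$$
4d^2(S)\operatorname{var}(Y\mid S)\le\mathbb E(F^2\mid S),
$$
with the convention $0\cdot\infty=0$. All these $g_\theta$ are at least $-G$, where $G=\min(\xi^2,\,2d(S)|\xi|)$. By the hypothesis,
$$
P(G^2e^{G/T})\le\mathbb E\big(4d^2(S)\xi^2e^{\xi^2/T}\big)\le c_0\|F\|^2 .
$$

Replace $-T$ by $-G$ in (A.2). Since $G$ is determined by the coarsest bracket, the counts $N_k$ remain valid. Moreover, $|h_0|\le F$ and $(-h_0)_+\le G$, so
$$
\sigma^2:=P\big(h_0^2e^{(-h_0)_+/T}\big)\le(1+c_0)(\|g\|+u_0)^2 .
$$
The inequality $e^z\le1+z+z^2e^{z_+}$ gives $Pe^{-\eta h_0}\le\exp(-\eta Ph_0+\eta^2\sigma^2)$ for $0<\eta\le1/T$. The proof of Lemma 1 therefore applies to $h_0$ with $\sigma$ in place of $\|h_0\|$.

Consequently, (6) holds with its first and third terms multiplied by $(1+c_0)^{1/2}$. The proof in Section A.3 then applies with $\omega$ multiplied by the same factor. $\square$
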